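# Heavy Tails and the Limits of State-Dependent Hazard Rate Twisting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much variance reduction hazard rate twisting can give in a stable GI/G/1 queue with Pareto or Weibull service times. The standard likelihood ratio estimator is used, and the twist of each service time may be an arbitrary function of the past.

For the probability that the stationary waiting time exceeds $x$, there is asymptotically no gain over crude Monte Carlo in the Pareto case or for Weibull shape $\beta<1/3$. At $\beta=1/3$ the best gain is an explicit constant. For $\beta>1/3$ it is $\exp\{(\sqrt{\mu\beta}+\mathrm o(1))x^{(3\beta-1)/2}\}$, where $-\mu$ is the drift, and in this range the twisting scheme of minimal cross-entropy has infinite variance.

For exceedance of $x$ within a busy cycle, the best gain in the Pareto($\alpha$) case is $(\log x\cdot\log\log x\cdots)^{2(\alpha-1)}$, up to a factor $\mathrm e^{\mathrm O(\log^*x)}$. In the Weibull case it is $\exp\{(C+\mathrm o(1))x^{2\beta^2/(1+\beta)}\}$ with $C$ explicit.

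**Key Words** BUSY CYCLE, CROSS-ENTROPY, GI/G/1 QUEUE, HAZARD RATE TWISTING, IMPORTANCE SAMPLING, ITERATED LOGARITHM, PARETO DISTRIBUTION, RANDOM WALK, RARE EVENT, WEIBULL DISTRIBUTION

## 1 Introduction

The subject of this paper is importance sampling (IS) for the heavy-tailed GI/G/1 queue, when the sampling distribution stays within a simple parametric family but its parameter is free to vary along the path.

The basic family is obtained by hazard rate twisting [12], which replaces the tail $\overline F$ by $\overline F^{\,\theta}$. Asmussen, Kroese & Rubinstein [3] found numerically that, for sums with a fixed number of terms, cross-entropy (CE) minimization picks a $\theta$ of nearly minimal variance. For the queue with Pareto or Weibull service times they obtained a negative result (their Theorems 6.1–6.3). A constant twist strong enough to remove the negative drift is efficient neither for the waiting time nor for the cycle maximum.

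Later work has pointed to state independence as the obstacle. Bassamboo, Juneja & Zeevi [4] proved that, for regularly varying tails, no i.i.d. change of measure is efficient for the cycle maximum. State-dependent algorithms with bounded relative error for the waiting time were given by Blanchet & Glynn [6] and, using mixtures, in [7, 8]. Mixture families were combined with CE in [9]. One can also leave the standard estimator, by truncating the run [10] or by splitting the event into parts that are simulated separately [13].

This leaves open whether state dependence would rescue hazard rate twisting itself. The closest work we know is that of Ben Amar, Ben Rached, Haji-Ali & Tempone [5]. They compute state-dependent hazard rate twists for finite sums by dynamic programming and report large gains in left-tail problems. The lower bounds of [3, 4] do not apply to such schemes, and we know of none that do.

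We solve this optimization problem asymptotically in all four cases treated in [3], with matching upper and lower bounds. The minimal variance always has the same logarithmic order as that of crude Monte Carlo, so no choice of parameters makes the family efficient. The finer behaviour differs from case to case. For the waiting time there is a transition at Weibull shape $1/3$. For the Pareto cycle maximum, every iterated logarithm of $x$ enters the answer. For the Pareto waiting time we also give a lower bound for arbitrary families of sampling distributions. It shows that twisting the scale and the interarrival times as well gains nothing.

We also obtain a counterexample to the agreement between CE and variance minimization observed in [3] and by Chan, Glynn & Kroese [11]. For every Weibull shape at which twisting can reduce the variance of the waiting time estimator by an unbounded factor, the twisting scheme of minimal CE has infinite variance.

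The value $1/3$ has a simple heuristic explanation. Taking $\theta=1-\varepsilon$ multiplies the second moment by about $\mathrm e^{\varepsilon^2}$ in each ordinary step, and by $\mathrm e^{-\varepsilon x^\beta}$ at the one big jump. The time of that jump is spread over about $x^{1-\beta}$ steps. One can therefore only afford $\varepsilon$ of order $x^{-(1-\beta)/2}$, and the exponent gained is of order $x^{(3\beta-1)/2}$.

Section 2 contains the set-up and two lemmas. Section 3 treats the waiting time, Section 4 the CE scheme, and Section 5 the busy cycle.

## 2 Preliminaries

### 2.1 The queue

Let $S_n=X_1+\cdots+X_n$ with $X_k=U_k-T_k$. The service times $U_k$ are i.i.d. with distribution $F$. The interarrival times $T_k\ge0$ are i.i.d. and independent of the $U_k$. We assume throughout that $\mu=\mathbb ET-\mathbb EU\in(0,\infty)$ and that $F$ is Pareto or Weibull:

$$\overline F(u)=(1+u)^{-\alpha},\ \ \alpha>1,\qquad\text{or}\qquad \overline F(u)=\mathrm e^{-u^\beta},\ \ 0<\beta<1. \tag{1}$$

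The hazard function $\Lambda=-\log\overline F$ is concave, and we write $\lambda=\Lambda'$. Put

$$\tau=\tau(x)=\inf\{n\ge0:S_n>x\},\qquad \tau_-=\inf\{n\ge1:S_n\le0\}.$$

The quantities to be estimated are the waiting time tail $z(x)=\mathbb P(\tau<\infty)$ and the cycle probability $z_c(x)=\mathbb P(\tau<\tau_-)$. Note that $z(x)=1$ for $x<0$.

We use two known results, the Pakes–Veraverbeke theorem ([2], Theorem X.9.1) and the cycle asymptotics of [1]. For $0\le\nu<\mu$, as $x\to\infty$,

$$\mathbb P\Bigl(\sup_n\,(S_n+\nu n)>x\Bigr)\sim\frac1{\mu-\nu}\int_x^\infty\overline F(u)\,\mathrm du,\qquad z_c(x)\sim\mathbb E\tau_-\,\overline F(x). \tag{2}$$

In the Weibull case this gives $z(x)\sim\overline F(x)/(\mu\lambda(x))$. The letters $c$ and $K$ denote positive constants that do not depend on $x$ and may change from line to line.

### 2.2 State-dependent schemes

Let $G^0$ be the distribution of $(U,T)$, and let $\mathcal F_n$ be generated by the first $n$ pairs. A *scheme* draws $(U_n,T_n)$ from an $\mathcal F_{n-1}$-measurable distribution $G_n$ with $G^0\ll G_n$. It may depend on $x$. Put $\ell_n=(\mathrm dG^0/\mathrm dG_n)(U_n,T_n)$ and $L_n=\ell_1\cdots\ell_n$.

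For $A=\{\tau<\infty\}$ or $A=\{\tau<\tau_-\}$, the estimator of $\mathbb P(A)$ is $L_\tau I(A)$. It is unbiased, and its second moment is

$$M=\mathbb E[L_\tau;A],$$

where $\mathbb E$ refers to the original measure. Logarithmic efficiency means $M=\mathbb P(A)^{2-\mathrm o(1)}$, whereas crude Monte Carlo has $M=\mathbb P(A)$. We do not require the run to terminate, which only strengthens the lower bounds; see also Remark 3.2. By the Cauchy–Schwarz inequality, $\mathbb E[L_n;B]\ge\mathbb P(B)^2$ for $B\in\mathcal F_n$.

Let $F_\theta$ have tail $\overline F^{\,\theta}$. In a *twisting scheme*, $U_n$ is drawn from $F_{\theta_n}$, where $\theta_n>0$ is $\mathcal F_{n-1}$-measurable, and $T_n$ is drawn independently from its original distribution. We write $V(x)$ and $V_c(x)$ for the infimum of $M$ over all twisting schemes when the target is $z(x)$ and $z_c(x)$, respectively. These infima will turn out to be much larger than the squared probabilities, so the minimal variances have the same asymptotics.

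Put $\varepsilon_n=1-\theta_n$ and $C_n=\varepsilon_1^2+\cdots+\varepsilon_n^2$. Then $\ell_n=\theta_n^{-1}\mathrm e^{-\varepsilon_n\Lambda(U_n)}$. If $\theta_n\ge2$ with positive probability during the run, then $M=\infty$, so we may assume $|\varepsilon_n|<1$.

Let $\mathbb P^\dagger$ be the measure under which $U_n$ is drawn from $F_{1+\varepsilon_n}$ instead. Since

$$(1-\varepsilon)^{-1}\mathrm e^{-\varepsilon\Lambda(u)}F(\mathrm du)=(1-\varepsilon^2)^{-1}F_{1+\varepsilon}(\mathrm du),$$

we have, for any stopping time $\sigma$ and any $B\in\mathcal F_\sigma$ on which $\sigma<\infty$,

$$\mathbb E[L_\sigma;B]=\mathbb E^\dagger\Bigl[\prod_{k\le\sigma}(1-\varepsilon_k^2)^{-1};B\Bigr]\ \ge\ \mathbb E^\dagger[\mathrm e^{C_\sigma};B]\ \ge\ \mathbb P^\dagger(B). \tag{3}$$

For constant twists, this is the identity in Lemma 6.1 of [3].

Under $\mathbb P^\dagger$ we can write $U_n=\Lambda^{-1}(\zeta_n/(1+\varepsilon_n))$, where the $\zeta_n$ are i.i.d. standard exponential and independent of the $T_k$. In particular, if all $\varepsilon_n\ge0$, the walk lies below a copy of the original one.

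### 2.3 Two lemmas

The first lemma limits the number of steps in which the gain from twisting can outweigh the accumulated cost.

**Lemma 2.1** *Let $b,h>0$, let $\varepsilon_1,\dots,\varepsilon_N$ be real numbers, and let $C_n=\sum_{k\le n}\varepsilon_k^2$. The number of $n\le N$ with $C_n-h|\varepsilon_n|\le-b$ is at most*

$$h^2\Bigl(\frac1b-\frac1{b+C_N}\Bigr)<\frac{h^2}b.$$

*Proof.* For each such $n$,

$$\frac1{b+C_{n-1}}-\frac1{b+C_n}\ \ge\ \frac{\varepsilon_n^2}{(b+C_n)^2}\ \ge\ \frac1{h^2}.$$

For the other $n$ the difference is nonnegative. Sum over $n$. □

The second lemma says that the drift cannot be lowered without paying in $C_n$.

**Lemma 2.2** *Given $\nu>\mu$ and $\delta>0$, there is a $K$ such that, for every twisting scheme, with $\mathbb P^\dagger$-probability at least $1-\delta$,*

$$S_{n-1}-T_n\ \ge\ S_0-\nu n-K(1+C_{n-1})\quad\text{for all }n\ge1. \tag{4}$$

*Proof.* Put $U_n'=\min\{m,\Lambda^{-1}(\zeta_n/(1+\eta))\}$, with $m$ so large and $\eta>0$ so small that $\mathbb ET-\mathbb E^\dagger U_1'<\nu$. Considering $\varepsilon_n\le\eta$ and $\varepsilon_n>\eta$ separately gives $U_n\ge U_n'-m\varepsilon_n^2/\eta^2$. Hence

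$$S_{n-1}-T_n-S_0+\nu n\ \ge\ \sum_{k\le n}(U_k'-T_k+\nu)-m-mC_{n-1}/\eta^2.$$

The sum is a random walk with positive drift whose distribution does not depend on the scheme. Its infimum is a.s. finite. □

## 3 Minimal variance — the waiting time

### 3.1 Pareto service times

Here we can treat arbitrary schemes. Let $d(G)=1-\int\sqrt{\mathrm dG\,\mathrm dG^0}$ be the squared Hellinger distance from $G^0$.

**Theorem 3.1** *Let $F$ be Pareto. For each $x$, let $\mathcal G_x$ be any class of distributions of $(U,T)$, and put*

$$H(x)=1\vee\sup\Bigl\{\frac{G(U>y)}{\overline F(y)}:\ G\in\mathcal G_x,\ \ d(G)\le\frac{\log^2x}x,\ \ x\le y\le x\log x\Bigr\}.$$

*Then all schemes for $z(x)$ with $G_n\in\mathcal G_x$ for $n\le\tau$ satisfy $M\ge(1-\mathrm o(1))\,z(x)/H(x)$.*

*Proof.* We may assume that $M\le1$ and that $G_n=G^0$ for $n>\tau$. Fix $\nu>\mu$ and $t>0$, and put

$$N=\lfloor tx\rfloor,\qquad y_n=x+2\sqrt x+\nu n,\qquad B_n=\{\tau>n,\ S_n\ge-\sqrt x-\nu n\}.$$

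By the law of large numbers, $B=\bigcap_nB_n$ has probability tending to 1.

On $B_{n-1}$, the event $\{U_n>y_n,\ T_n\le\sqrt x\}$ implies $\tau=n$. Applying the Cauchy–Schwarz inequality to step $n$ gives

$$M\ \ge\ \mathbb P(T\le\sqrt x)^2\sum_{n\ge1}\mathbb E\Bigl[L_{n-1}\frac{\overline F(y_n)^2}{G_n(U>y_n)};B_{n-1}\Bigr]. \tag{5}$$

The term $n=N+1$ shows that $\mathbb E[L_N;B]=\mathrm O(x^{2\alpha})$. Hence $\mathbb P(L_N>x^{3\alpha})\to0$.

Let $R$ be the number of $n\le N$ with $d(G_n)>x^{-1}\log^2x$. We bound $R$ by the martingale used in Kakutani's theorem on product measures. Since $\mathbb E[\ell_n^{-1/2}\mid\mathcal F_{n-1}]=1-d(G_n)$,

$$\mathbb E\bigl[L_N^{-1/2}\exp\{Rx^{-1}\log^2x\}\bigr]\ \le\ \mathbb E\Bigl[L_N^{-1/2}\prod_{n\le N}(1-d(G_n))^{-1}\Bigr]=1.$$

Therefore

$$\mathbb P\bigl(R>x/\sqrt{\log x},\ L_N\le x^{3\alpha}\bigr)\le x^{3\alpha/2}\exp\{-(\log x)^{3/2}\}\to0,$$

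and so $\mathbb ER=\mathrm o(x)$.

The events $D_n=B_{n-1}\cap\{d(G_n)\le x^{-1}\log^2x\}$ belong to $\mathcal F_{n-1}$, and

$$\sum_{n\le N}\bigl(1-\mathbb P(D_n)^2\bigr)\le2N\,\mathbb P(B^c)+2\,\mathbb ER=\mathrm o(x).$$

Restrict the $n$th term of (5) to $D_n$ and use $\mathbb E[L_{n-1};D_n]\ge\mathbb P(D_n)^2$. This gives

$$H(x)M\ \ge\ (1-\mathrm o(1))\sum_{n\le N}\overline F(y_n)-\mathrm o(x\overline F(x))\ \sim\ \frac1\nu\int_x^{(1+\nu t)x}\overline F(u)\,\mathrm du.$$

Now let $t\to\infty$ and $\nu\downarrow\mu$, and use (2). □

**Corollary 3.1** *Let $F$ be Pareto and fix $\eta\in(0,1/\alpha)$. Suppose that the $U$-marginal of each $G_n$ is of one of the following forms, with parameters that may depend on the past:*

*(a) it has tail $(1+u/\widetilde\gamma)^{-\widetilde\alpha}$, where $\widetilde\alpha,\widetilde\gamma>0$;*

*(b) it has hazard rate $\lambda(u)$ for $u\le w$ and $\theta\lambda(u)$ for $u>w$, where $\theta>0$ and $0\le w\le x^{1/\alpha-\eta}$.*

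*Then $M\ge(1-\mathrm o(1))z(x)$, however the interarrival times are sampled. In particular, $V(x)\sim z(x)$.*

*Proof.* We show that $H(x)\to1$. Let $d(G)\le\delta_x^2$, where $\delta_x=x^{-1/2}\log x$, and let $\widetilde\Lambda$ be the hazard function of the $U$-marginal. It suffices to show that $\widetilde\Lambda-\Lambda\to0$ uniformly on $[x,x\log x]$.

In case (a), the total variation distance is at most $\sqrt{2d(G)}$, so $\widetilde\Lambda(j)=\Lambda(j)+\mathrm O(\delta_x)$ for $j=1,2$. The ratio $\widetilde\Lambda(2)/\widetilde\Lambda(1)$ depends on $\widetilde\gamma$ only. Its derivative is strictly positive, because $t/((1+t)\log(1+t))$ is strictly decreasing. Hence $\widetilde\gamma=1+\mathrm O(\delta_x)$ and $\widetilde\alpha=\alpha+\mathrm O(\delta_x)$, and so $\widetilde\Lambda-\Lambda=\mathrm O(\delta_x\log x)$ on the interval.

In case (b), passing to marginals gives $d(G)\ge\overline F(w)(1-\sqrt\theta)^2/(1+\theta)$. Hence $\theta-1=\mathrm O(x^{-\alpha\eta/2}\log x)$, and it remains to note that $|\widetilde\Lambda-\Lambda|\le|\theta-1|\Lambda$. □

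**Remark 3.1** By Theorem 3.1, logarithmic efficiency requires $H(x)\ge x^{\alpha-1-\mathrm o(1)}$. The class must then contain a $G$ with $d(G)\le x^{-1}\log^2x$ and $G(U>x)\ge x^{-1-\mathrm o(1)}$. Mixing $G^0$ with a big-jump component of weight of order $1/x$, as in [7, 8], produces such a $G$. □

### 3.2 Weibull service times

Put $\kappa(x)=\mu\lambda(x)\Lambda(x)^2=\mu\beta x^{3\beta-1}$ and

$$r(\kappa)=\min_{0\le u<1}\frac{\mathrm e^{-u\sqrt\kappa}}{1-u^2}=\frac{1+\sqrt{1+\kappa}}2\,\mathrm e^{1-\sqrt{1+\kappa}}. \tag{6}$$

The function $r$ is continuous and decreasing, $r(0)=1$, and $\log r(\kappa)\sim-\sqrt\kappa$ as $\kappa\to\infty$.

**Theorem 3.2** *Let $F$ be Weibull. As $x\to\infty$,*

*(a) $V(x)/z(x)\to1$ if $\beta<1/3$;*

*(b) $V(x)/z(x)\to r(\mu/3)$ if $\beta=1/3$;*

*(c) $\log\bigl(V(x)/z(x)\bigr)\sim-\sqrt{\mu\beta}\;x^{(3\beta-1)/2}$ if $\beta>1/3$.*

For example, take the shape $\beta=1/3$ used in the experiments of [3], and traffic intensity $1/2$. Then $\mu=6$ and the limit is $r(2)\approx0.66$.

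The lower bound reduces to the following deterministic statement.

**Lemma 3.1** *Let $a\downarrow0$ and $h,N\to\infty$ in such a way that $\log(1/a)+h\sqrt a=\mathrm o(aN)$. For $e_1,\dots,e_{2N}\ge0$ put*

$$w_n=\exp\Bigl\{\sum_{k\le n}e_k^2-an\Bigr\},\qquad J=\sum_{n=1}^{2N}w_n\mathrm e^{-he_n}.$$

*For each $\delta\in(0,1)$, eventually $aJ\ge(1-\delta)\,r\bigl((1+\delta)ah^2\bigr)$ for all choices of the $e_n$.*

*Proof.* If $e_n=u\sqrt a$ with $u<1$, then by (6),

$$w_{n-1}-w_n\ \le\ a\mathrm e^a(1-u^2)\,w_n\ \le\ \frac{a\mathrm e^a}{r(ah^2)}\,w_n\mathrm e^{-he_n}.$$

The outer inequality also holds when $u\ge1$, since its left side is then nonpositive. If $w_m\le\delta/2$ for some $m\le N$, summing over $n\le m$ gives $aJ\ge(1-\delta/2)\mathrm e^{-a}r(ah^2)$, which suffices.

Assume therefore that $w_n>\delta/2$ for all $n\le N$. Since $r\le1$, we may also assume $aJ\le1$. Let $W=\lceil h/\sqrt a\rceil$, so that eventually $W\le N$. Apply Lemma 2.1 to $e_{N+1},\dots,e_{N+W}$ with $b=h^2/W$. It shows that one of the corresponding terms of $J$ is at least $w_N\exp\{-aW-h^2/W\}$. Hence

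$$\sum_{k\le N}e_k^2=aN+\log w_N\le aN+\log(1/a)+2h\sqrt a+a\le(1+\delta/2)aN.$$

By the inequalities of Jensen and Cauchy–Schwarz,

$$aJ\ \ge\ \tfrac12\delta aN\exp\bigl\{-h\sqrt{(1+\delta/2)a}\bigr\}.$$

Taking $u^2=(1+\delta/2)/(1+\delta)$ in (6) shows that the exponential is at least $(1-u^2)\,r((1+\delta)ah^2)$. The claim follows because $aN\to\infty$. □

*Proof of Theorem 3.2.* Throughout, $N=\lfloor x/\log x\rfloor$.

*Lower bound.* Put $Y_n=x-S_{n-1}+T_n$. Given $\mathcal F_{n-1}$ and $T_n$, the $\mathbb P^\dagger$-probability of $\tau=n$ is $I(\tau\ge n)\overline F(Y_n)^{1+\varepsilon_n}$. So by (3),

$$M\ \ge\ \mathbb E^\dagger\sum_{n\ge1}I(\tau\ge n)\exp\bigl\{C_n-(1+|\varepsilon_n|)\Lambda(Y_n)\bigr\}. \tag{7}$$

Fix $\delta\in(0,1/2)$, and put $\nu=(1+\delta)\mu$ and $a=\nu\lambda(x)$. We need only consider schemes with $M\le z(x)$, and for these $\mathbb P^\dagger(\tau<\infty)\le z(x)$ by (3). For large $x$, the event that $\tau=\infty$ and (4) holds thus has $\mathbb P^\dagger$-probability at least $1-2\delta$.

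On this event, concavity gives $\Lambda(Y_n)\le\Lambda(x)+an+K\lambda(x)(1+C_n)$. Put

$$q=1-2K\lambda(x),\qquad e_n=\sqrt q\,|\varepsilon_n|,\qquad h=\frac{\Lambda(x)+2aN}{\sqrt q}\sim\Lambda(x).$$

For $n\le2N$, the exponent in (7) is then at least

$$-\Lambda(x)-2K\lambda(x)+\sum_{k\le n}e_k^2-an-he_n.$$

Lemma 3.1 applies path by path, because $aN$ is of order $x^\beta/\log x$ and $h\sqrt a$ is of order $x^{(3\beta-1)/2}$. We obtain

$$\frac{V(x)}{z(x)}\ \ge\ (1-\mathrm o(1))\frac{(1-2\delta)(1-\delta)}{1+\delta}\;r\bigl((1+\delta)^3\kappa(x)\bigr).$$

Letting $\delta\downarrow0$ gives the lower bounds in (a)–(c).

*Upper bound.* Fix $u\in(0,1)$, and now put $a=\mu\lambda(x)$, $\varepsilon=u\sqrt a$ and $\chi=1/(1-\varepsilon^2)$. Take $\varepsilon_n=\varepsilon$ for $n\le N$ and $\varepsilon_n=0$ afterwards. Then $M=\mathbb E^\dagger[\chi^{\tau\wedge N};\tau<\infty]$. We show that

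$$M\le(1+\mathrm o(1))\,z(x)\,\frac{\mathrm e^{-u\sqrt{\kappa(x)}}}{1-u^2}. \tag{8}$$

This suffices: let $u\downarrow0$ in (a), take the minimizer of (6) in (b), and let $u\uparrow1$ in (c).

The walk under $\mathbb P^\dagger$ is obtained by multiplying $U_1,\dots,U_N$ by $\gamma=(1+\varepsilon)^{-1/\beta}$. It is therefore at most $S_n$ for all $n$, and at most $\gamma S_n$ for $n\le N$. With $x'=x/\gamma$, we have

$$z(x')\sim\overline F(x)^{1+\varepsilon}/a\sim z(x)\mathrm e^{-u\sqrt{\kappa(x)}}.$$

Choose $\xi\in(u^2,1)$ and $\nu\in(\xi\mu,\mu)$. By (2), for all $y,n\ge0$,

$$\mathbb P(S_k>y\text{ for some }k\ge n)\le\mathbb P\Bigl(\sup_k\,(S_k+\nu k)>y+\nu n\Bigr)\le Kz(y+\nu n). \tag{9}$$

For $y\in\{x,x'\}$ and $n\le N$, the right side is at most $Kz(y)\mathrm e^{-\xi an}$, since $\lambda(x'+\nu N)\sim\lambda(x)$. The contribution of $\{\tau>N\}$ to $M$ is thus at most $z(x)\exp\{-(\xi-u^2+\mathrm o(1))aN\}$, which is $\mathrm o(z(x'))$.

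Next let $q_n=\mathbb P^\dagger(n<\tau\le N)/z(x')$. Then $q_0\le1$ and $q_n\le K\mathrm e^{-\xi an}$. Fix $t>0$, $\nu_1>\mu$ and $\delta>0$. For $k\le t/a$ we have $C_k\le t$, so Lemma 2.2 and concavity give

$$\mathbb P^\dagger(\tau\le t/a)\ \ge\ (1-\delta-z(x))\,\overline F(x)^{1+\varepsilon}\sum_{1\le k\le t/a}\mathrm e^{-(1+\varepsilon)\lambda(x)(\nu_1k+K(1+t))}.$$

Dividing by $z(x')$ and letting $x\to\infty$, then $\nu_1\downarrow\mu$ and $\delta\downarrow0$, the right side tends to $1-\mathrm e^{-t}$. Hence $\limsup q_{\lfloor t/a\rfloor}\le\mathrm e^{-t}$. Since $\chi-1\sim u^2a$ and $u^2<\xi$, the reverse Fatou lemma gives

$$\frac{\mathbb E^\dagger[\chi^\tau;\tau\le N]}{z(x')}=q_0+(\chi-1)\sum_{n\ge0}\chi^nq_n\le1+u^2\int_0^\infty\mathrm e^{(u^2-1)t}\,\mathrm dt+\mathrm o(1).$$

The right side equals $1/(1-u^2)+\mathrm o(1)$, which proves (8). □

**Remark 3.2** The schemes in the upper bound do not use the state at all, and they can be made to terminate. Take $\theta_n=1/n$ at the times $n=2^jN$, $j\ge1$. At these times the sampling probability of $U_n>x+T_1+\cdots+T_n$ tends to 1 as $j\to\infty$, so $\tau<\infty$ a.s.

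By (3) and (9), the contribution of $\{\tau>N\}$ is now at most $K\chi^N\sum_{j\ge0}(2^jN)^jz(x+\nu2^jN)$. For $j\ge1$,

$$\Lambda(x+\nu2^jN)-\Lambda(x+\nu N)\ge c\,2^{j\beta}x^\beta/\log x.$$

The term $j=0$ therefore dominates, and (8) still holds. □

## 4 State-dependent cross-entropy minimization

The CE criterion is the Kullback–Leibler distance $\mathcal D(\mathbb P^{(x)},\widetilde{\mathbb P})$. Here $\mathbb P^{(x)}=\mathbb P(\,\cdot\mid\tau<\infty)$, the sampling measure is $\widetilde{\mathbb P}$, and both are regarded as distributions of the path up to time $\tau$. We minimize it exactly over all twisting schemes; see [14] for state-dependent CE in finite Markov chains.

**Theorem 4.1** *Let $F$ be Weibull with $\beta>1/3$. For every $x\ge0$, the twisting scheme of minimal CE for $z(x)$ is a.s. unique up to time $\tau$, and its estimator has infinite variance.*

*Proof.* Let $Q_y$ be the distribution of $(U_1,T_1)$ given $\tau(y)<\infty$, and let $m(y)=\mathbb E[\Lambda(U_1)\mid\tau(y)<\infty]$. By the chain rule, the criterion is the $\mathbb P^{(x)}$-expectation of $\sum_{n\le\tau}\mathcal D(Q_{x-S_{n-1}},G_n)$. For a twisting scheme,

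$$\mathcal D(Q_y,G_n)=\mathcal D(Q_y,G^0)-\log\theta_n-(1-\theta_n)m(y).$$

Each term is nonnegative and has the unique minimizer $\theta_n=1/m(x-S_{n-1})$. The minimum is finite, because crude Monte Carlo gives $-\log z(x)$. This identifies the CE scheme.

We next bound $m(y)$ from below. The function $k(u)=\mathbb Ez(y-u+T)$ is nondecreasing, and $\mathbb Ek(U)=z(y)$. Since $\mathbb E\Lambda(U)=1=\Lambda(1)$,

$$(m(y)-1)\,z(y)=\mathbb E\bigl[(\Lambda(U)-1)(k(U)-k(1))\bigr].$$

The integrand is nonnegative, so $m\ge1$. Choose $t_0$ with $\mathbb P(T\le t_0)\ge1/2$. Then $k(u)\ge1/2$ for $u>y+t_0$, while $k(1)\to0$ as $y\to\infty$. Hence, for large $y$,

$$m(y)-1\ \ge\ c\,\Lambda(y)\overline F(y)/z(y)\ \ge\ c\,y^{2\beta-1}.$$

Thus $\varepsilon_n\ge0$ always, and $\varepsilon_n\ge c\,(x-S_{n-1})^{-(1-2\beta)^+}$ when $x-S_{n-1}$ is large.

Under $\mathbb P^\dagger$ the walk lies below a copy of the original one. So with probability at least $1-z(x)>0$, we have $\tau=\infty$ and

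$$\mu n/2\ \le\ x-S_{n-1}\ \le\ Y_n\ \le\ x+T_1+\cdots+T_n\ \le\ 2n\,\mathbb ET$$

for all large $n$. On this event, eventually $C_n\ge c\,n^{\min(1,4\beta-1)}$ and $\Lambda(Y_n)\le Kn^\beta$. Since $\beta>1/3$, we have $\min(1,4\beta-1)>\beta$. The terms in (7) therefore tend to infinity, and $M=\infty$. □

## 5 Minimal variance — the busy cycle

In a busy cycle the big jump typically comes early, so strong twisting near 0 is affordable. The second moment is then governed by paths that first climb to an intermediate level, where twisting is too expensive.

Write $\mathbb E_s$ for expectation when $S_0=s$. For fixed $x$, let $v(y)$ be the infimum of $\mathbb E_s[L_\tau;\tau<\tau_-]$ over all $s>y$ and all twisting schemes. The function $v$ is nondecreasing, with $v(0)\ge\mathbb P(X>x)^2>0$ and $v(x)=1$.

Given the past at a stopping time $\sigma$, the rest of a twisting scheme is again a twisting scheme. So if $B\in\mathcal F_\sigma$, and on $B$ we have $\sigma\le\tau$, $\sigma<\tau_-$ and $S_\sigma>y$, then

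$$\mathbb E_s[L_\tau;\tau<\tau_-]\ \ge\ v(y)\,\mathbb E_s[L_\sigma;B]. \tag{10}$$

Further, on $A_n=\{\tau(y)\wedge\tau_-\ge n,\ S_{n-1}\ge T_n\}$, the event $U_n>y$ implies $\tau(y)=n<\tau_-$. As in (7), this gives

$$\mathbb E_s[L_{\tau(y)};\tau(y)<\tau_-]\ \ge\ \overline F(y)\,\mathbb E_s^\dagger\sum_{n\ge1}I(A_n)\,\mathrm e^{C_n-|\varepsilon_n|\Lambda(y)}. \tag{11}$$

The upper bounds use Lyapunov functions, a method applied to heavy-tailed IS in [6, 7]. If $\varepsilon_1=\varepsilon(s)\ge0$ and $f\ge0$ is nondecreasing, then (3) and stochastic ordering give

$$\mathbb E_s[\ell_1f(S_1)]\ \le\ \frac{\mathbb Ef(s+X)}{1-\varepsilon(s)^2}. \tag{12}$$

**Lemma 5.1** *Let $0<y\le x$.*

*(a) Both $V_c(x)$ and $v(0)$ are at least $\mathbb P(X>y)^2\,v(y)$.*

*(b) If $b>0$ and $N\ge2\Lambda(y)^2/b$ is an integer, then*

$$v(2N\,\mathbb ET)\ \ge\ \tfrac18\min\bigl\{1,\ N\mathrm e^{-b}\overline F(y)\bigr\}\,v(y).$$

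*Proof.* For (a), use (10) with $\sigma=1$ and $B=\{X_1>y\}$; starting points above $x$ are trivial.

For (b), we may assume $2N\,\mathbb ET<s\le y$. The event $D=\{T_1+\cdots+T_N\le2N\,\mathbb ET\}$ has $\mathbb P_s^\dagger$-probability at least $1/2$, and it implies $\tau_->N$. If $\mathbb P_s^\dagger(D,\tau(y)\le N)\ge1/4$, the left side of (11) is at least $1/4$ by (3). Otherwise $\mathbb P_s^\dagger(D,\tau(y)>N)\ge1/4$. On this event $A_1,\dots,A_N$ all occur, and by Lemma 2.1 at least $N/2$ terms in (11) exceed $\mathrm e^{-b}$. In both cases the claim follows from (10) with $\sigma=\tau(y)$. □

### 5.1 Pareto service times

Let $\Pi(x)=\log x\cdot\log\log x\cdots$ be the product of those iterated logarithms of $x$ that exceed 1, and let $\log^*x$ be the number of factors. For $x\le\mathrm e$, put $\Pi(x)=1$.

**Theorem 5.1** *Let $F$ be Pareto. Then*

$$\frac{V_c(x)}{z_c(x)}=\mathrm e^{\mathrm O(\log^*x)}\;\Pi(x)^{-2(\alpha-1)}.$$

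*For a suitable constant $s_0$, the upper bound is attained by the following scheme, which does not depend on $x$:*

$$\theta_n=1-\frac12\sqrt{\frac{\mu}{S_{n-1}+s_0}}.$$

For any $K$, the factor $K^{\log^*x}$ grows more slowly than every positive power of every fixed iterated logarithm. The exponent of each factor of $\Pi$ is therefore exact.

*Proof.* The function $\Pi$ is continuous and nondecreasing, and $\Pi(y)=\log y\cdot\Pi(\log y)$ for $y\ge\mathrm e$. Where the derivative exists, $y\,\Pi'(y)/\Pi(y)\le\sum_{j\ge0}\mathrm e^{-j}<2$. Hence $\Pi(py)\le p^2\Pi(y)$ for $p\ge1$.

Put $\varphi(y)=\max(1,6\,\mathbb ET)\,\Lambda(y)^2$. For large $y$ we have $\varphi(y)\ge\log^2y$ and $\log\varphi(y)\le3\log\log y$, so that $\Pi(\log y)\le\Pi(\varphi(y))\le27\,\Pi(\log y)$. We can thus fix a large $y_0$ such that, for $y\ge y_0$,

$$1\le\varphi(y)\le y/4,\qquad \Pi(y)^2\le\varphi(y)\,\Pi(\varphi(y))^2\le K\,\Pi(y)^2. \tag{13}$$

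Let $k(y)$ be the number of iterations of $\varphi$ needed to bring $y$ into $(0,y_0]$. It is nondecreasing, and $k(y)=\mathrm O(\log^*y)$ because $\varphi(\varphi(y))\le\log y$ for large $y$.

*Lower bound.* Use Lemma 5.1(b) with $b=1$ and $N=\lceil2\Lambda(y)^2\rceil$. If $y_0$ is large enough, it gives

$$v(\varphi(y))\ge c\,\varphi(y)\,y^{-\alpha}\,v(y),\qquad y_0<y\le x.$$

Put $x_0=x$, $x_{j+1}=\varphi(x_j)$ and $k=k(x)$. Iterating, and using $x_k\ge1$, we get

$$v(y_0)\ \ge\ v(x_k)\ \ge\ c^k\,x^{-\alpha}(x_1\cdots x_k)^{1-\alpha}.$$

By (13), $x_{j+1}\le K\Pi(x_j)^2/\Pi(x_{j+1})^2$, so $x_1\cdots x_k\le K^k\Pi(x)^2$. Lemma 5.1(a) with $y=y_0$, together with (2), completes the lower bound.

*Upper bound.* Choose $s_0\ge\mu$ with $\mathbb E(-X-s_0)^+\le\mu/4$, and take $y_0\ge s_0$. The scheme has $\varepsilon(s)^2=\mu/(4(s+s_0))\le1/4$. Continue it until time $\tau_-$, also after $\tau$, and define

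$$g(\mathrm ds)=\sum_{n\ge0}\mathbb E[L_n;\ S_n\in\mathrm ds,\ n<\tau_-],\qquad\Gamma(y)=g\bigl((y,\infty)\bigr).$$

By (12) with $f(t)=(t+s_0)I(t>0)$, for $s\ge0$,

$$\mathbb E_s[\ell_1f(S_1)]\le\frac{s+s_0-3\mu/4}{1-\varepsilon(s)^2}\le s+s_0-\mu/2.$$

Summing over the steps shows that $\mathbb E[L_n(S_n+s_0);n<\tau_-]\le s_0$ and that $g$ has total mass at most $2s_0/\mu$.

It is enough to bound $\Gamma$. Indeed, with probability at least $1/2$, the $\lfloor x/(4\,\mathbb ET)\rfloor$ interarrival times following $\tau$ sum to less than $x/2$. The walk then stays above $x/2$ during these steps, and the product in (3) does not decrease. Hence

$$M\le K\,\Gamma(x/2)/x. \tag{14}$$

We now derive a recursion for $\Gamma$. For $y>0$ put $\Delta_y(s)=\mathbb E_s[\ell_1(S_1-y)^+]-(s-y)^+$. Telescoping gives

$$\sum_{j<n}\mathbb E[L_j\Delta_y(S_j);\ j<\tau_-]=\mathbb E[L_n(S_n-y)^+;\ n<\tau_-]\ \ge\ 0. \tag{15}$$

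Let $\psi(t)=\mathbb E(|X|-t)^+$, which decreases to 0. We have $\mathbb E(s+X-y)^+\le(s-y)^+-\mu I(s>y)+\psi(|s-y|)$, and also $s\,\varepsilon(s)^2/(1-\varepsilon(s)^2)\le\mu/3$. So (12) gives

$$\Delta_y(s)\le-\tfrac12\mu\,I(s>y)+2\psi(|s-y|).$$

For $s\le Y$ and $y\ge2Y$ we use instead

$$\Delta_y(s)\le2\int_Y^\infty\overline F(u)^{1+\varepsilon(s)}\,\mathrm du\le KY^{1-\alpha}\mathrm e^{-\varepsilon(s)\Lambda(Y)}.$$

Insert these bounds in (15), let $n\to\infty$, and average over $y\in[2Y,4Y]$. The average of $\psi(|s-y|)$ is at most $Y^{-1}\int_0^Y\psi(t)\,\mathrm dt$, which tends to 0. Thus, as $Y\to\infty$,

$$\Gamma(4Y)\ \le\ \mathrm o(1)\,\Gamma(Y)+KY^{1-\alpha}\int_0^\infty\mathrm e^{-t}\,g\{s:\varepsilon(s)\Lambda(Y)<t\}\,\mathrm dt. \tag{16}$$

Put $\gamma(y)=(y\,\Pi(y)^2)^{1-\alpha}$. This function is decreasing, and $\gamma(y/p)\le p^{5(\alpha-1)}\gamma(y)$ for $p\ge1$. Take $y_0$ so large that the $\mathrm o(1)$ in (16) is at most $\frac12\,4^{-5(\alpha-1)}$ whenever $4Y>y_0$. We claim that, for a large constant $B\ge1$,

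$$\Gamma(y)\le B^{k(y)+1}\gamma(y)\quad\text{for all }y>0. \tag{17}$$

This holds for $y\le y_0$ provided $B\gamma(y_0)\ge2s_0/\mu$. Proceeding by induction over the intervals $(0,4^jy_0]$, let $y=4Y>y_0$ and assume (17) on $(0,y/4]$.

The condition $\varepsilon(s)\Lambda(Y)<t$ implies $s+s_0>2y_t$, where $y_t=\varphi(y)/(K(1+t)^2)$ for a suitable $K\ge1$. If $y_t\ge s_0$, the $g$-measure in (16) is at most $\Gamma(y_t)$. If $y_t<s_0$, it is at most $2s_0/\mu\le B\gamma(y_t)$. Since $k(y_t)\le k(\varphi(y))=k(y)-1$, it is in both cases at most

$$B^{k(y)}\gamma(y_t)\le KB^{k(y)}(1+t)^{10(\alpha-1)}\gamma(\varphi(y)).$$

By (13), $y^{1-\alpha}\gamma(\varphi(y))\le\gamma(y)$. So (16) yields

$$\Gamma(y)\le\bigl(\tfrac12B+K\bigr)B^{k(y)}\gamma(y),$$

with $K$ independent of $B$. This proves (17) for $B\ge2K$. Combining (14), (17) and (2) gives the upper bound. □

### 5.2 Weibull service times

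**Theorem 5.2** *Let $F$ be Weibull with any $\beta\in(0,1)$. Then $\log\bigl(V_c(x)/z_c(x)\bigr)\sim-\omega$, where*

$$\omega=\omega(x)=\Bigl(\frac{\mu^\beta}{\beta^\beta(1-\beta)^{1-\beta}}\Bigr)^{1/(1+\beta)}x^{2\beta^2/(1+\beta)}.$$

*Proof.* Write $h=\Lambda(x)$ and define $y$ by $y^\beta=(1-\beta)\omega$. Then $y$ is of order $x^{2\beta/(1+\beta)}$, so $\omega=\mathrm o(y)$ and $y=\mathrm o(x)$. The definition of $\omega$ gives

$$h^2\Bigl(\frac1{\beta\omega}-\frac1\omega\Bigr)=\frac y\mu. \tag{18}$$

*Lower bound.* Apply Lemma 5.1(b) with $b=y^{2\beta^2/(1+\beta)}=\mathrm o(y^\beta)$ and $N=\lceil2y^{2\beta/(1+\beta)}\rceil=\mathrm o(y)$. Then apply Lemma 5.1(a) at the level $2N\,\mathbb ET$. This gives

$$\min\{V_c(x),v(0)\}\ \ge\ \mathrm e^{-(1+\mathrm o(1))y^\beta}\,v(y). \tag{19}$$

Now fix $\delta\in(0,1)$ and put

$$b=(1+\delta)\beta\omega,\qquad C^*=(1+\delta)y^\beta,\qquad N=\Bigl\lfloor\frac y{(1+\delta)\mu}\Bigr\rfloor+1.$$

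Choose a starting point $s>y$ and a scheme whose second moment satisfies $M\le2v(y)$. We show that $M\ge\overline F(x)\mathrm e^{-b}/8$ for large $x$. By (19) this gives $V_c(x)\ge\overline F(x)\mathrm e^{-(1+\delta+\mathrm o(1))\omega}$, as required.

We may assume $M<1/8$, so that $\mathbb P_s^\dagger(\tau<\tau_-)<1/8$ by (3). Let $\sigma=\inf\{n:C_n>C^*\}$. By (10), (3) and (19),

$$\mathbb P_s^\dagger(\sigma<\tau\wedge\tau_-)\ \le\ \mathrm e^{-C^*}M/v(0)\ \le\ 2\mathrm e^{-C^*}v(y)/v(0)\ \to\ 0.$$

By Lemma 2.2 with $\nu=(1+\delta/2)\mu$, there is therefore an event of $\mathbb P_s^\dagger$-probability at least $1/4$ on which (4) holds, $\tau\ge\tau_-$ and $\sigma\ge\tau_-$.

On this event, for $n\le N\wedge\sigma$ and large $x$,

$$S_{n-1}-T_n\ge y-\nu N-K(1+C^*)>0.$$

Hence $\tau_->N\wedge\sigma$, which forces $\sigma>N$. Thus $C_N\le C^*$, and the events $A_1,\dots,A_N$ for the level $x$ all occur. By Lemma 2.1 and (18), the number of $n\le N$ with $C_n-h|\varepsilon_n|\le-b$ is at most $y/((1+\delta)\mu)<N$. So some term in (11) exceeds $\mathrm e^{-b}$, and $M\ge\overline F(x)\mathrm e^{-b}/4$.

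*Upper bound.* Fix $\rho\in(0,1)$. For $s\ge0$ put $t=s\omega/(\mu h^2)$ and

$$\varepsilon(s)=\frac{\rho\omega}{h(1+t)},\qquad \Phi(s)=\rho\omega-h\varepsilon(s)=\frac{\rho\omega t}{1+t}.$$

Let $y_1=y\log x$ and $\sigma=\tau(y_1)$. Take $\varepsilon_n=\varepsilon(S_{n-1})$ for $n\le\sigma\wedge\tau_-$ and $\varepsilon_n=0$ afterwards.

The function $\Phi$ is concave and increasing, with $\Phi(0)=0$. Its derivative is $p=p(s)=\varepsilon(s)^2/(\rho\mu)$, which tends to 0 uniformly in $s$ as $x\to\infty$. From $t/(1+t)\le\beta^\beta(1-\beta)^{1-\beta}t^\beta$ and the definition of $\omega$, we get $\Phi(s)\le\rho s^\beta$. Concavity and subadditivity now give, when $s+X>0$,

$$\Phi(s+X)-\Phi(s)\ \le\ Z_p:=\min\{pX,\ \rho(X^+)^\beta\}.$$

We have $|\mathrm e^{Z_p}-1|/p\le|X|\mathrm e^{\rho(X^+)^\beta}$, which is integrable. By dominated convergence, $\mathbb E\mathrm e^{Z_p}=1-\mu p+\mathrm o(p)$ as $p\to0$. So by (12), for large $x$ and all $s\ge0$,

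$$\mathbb E_s[\ell_1\mathrm e^{\Phi(S_1)};S_1>0]\ \le\ \frac{1-\mu p+\mathrm o(p)}{1-\rho\mu p}\,\mathrm e^{\Phi(s)}\ \le\ (1-cp)\,\mathrm e^{\Phi(s)}.$$

Thus $L_n\mathrm e^{\Phi(S_n)}I(n<\tau_-)$, stopped at $\sigma$, is a supermartingale. Since $\Phi(y_1)\sim\rho\omega$ and $p(s)\ge x^{-2}$ for $s\le y_1$, we obtain

$$\mathbb E[L_\sigma;\sigma<\tau_-]\le\mathrm e^{-\rho\omega+\mathrm o(\omega)},\qquad\sum_{n\ge0}\mathbb E[L_n\mathrm e^{\Phi(S_n)};\ n<\sigma\wedge\tau_-]\le Kx^2. \tag{20}$$

There is no twisting after $\sigma$, and $S_\sigma\le y_1+U_\sigma$. Hence

$$M\le\mathbb E[L_\sigma\,z(x-y_1-U_\sigma);\ \sigma<\tau_-].$$

By (2), $z(w)\le Kx\,\mathrm e^{-(w^+)^\beta}$ for $w\le x$. Also $(x-2y_1)^\beta=h-\mathrm o(\omega)$, because $y_1x^{\beta-1}=\mathrm o(y^\beta)$. By the first bound in (20), the event $U_\sigma\le y_1$ therefore contributes at most $\overline F(x)\mathrm e^{-\rho\omega+\mathrm o(\omega)}$.

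For the event $U_\sigma>y_1$, consider the function

$$u\mapsto(1+\varepsilon(s))u^\beta+(x-y_1-u)^\beta,\qquad y_1\le u\le x-y_1.$$

At both endpoints it is at least $(1+\varepsilon(s))h-\mathrm o(\omega)$; at the left one we use $y_1^\beta\ge\omega\ge h\varepsilon(s)$. By concavity, the same bound holds on the whole interval. The density of $F_{1+\varepsilon}$ is at most $2\mathrm e^{-(1+\varepsilon)u^\beta}$ for $u\ge1$. Integrating over the interval, and adding the tail beyond $x-y_1$, we get uniformly in $s\le y_1$

$$\mathbb E_s[\ell_1z(x-y_1-U_1);\ U_1>y_1]\ \le\ \mathrm e^{-(1+\varepsilon(s))h+\mathrm o(\omega)}=\overline F(x)\,\mathrm e^{-\rho\omega+\mathrm o(\omega)}\,\mathrm e^{\Phi(s)}.$$

By the second bound in (20), this event also contributes at most $\overline F(x)\mathrm e^{-\rho\omega+\mathrm o(\omega)}$. Finally let $\rho\uparrow1$. □

**Remark 5.1** Both $(3\beta-1)/2$ and $2\beta^2/(1+\beta)$ are smaller than $\beta$. For all the distributions in (1), we therefore have $V(x)=z(x)^{1+\mathrm o(1)}$ and $V_c(x)=z_c(x)^{1+\mathrm o(1)}$. This is consistent with the positive results of [10] and [13], which use estimators other than $L_\tau I(A)$, and with those of [6, 7, 8], which sample from outside the twisting family. □
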